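# Topological Chaos in Constrained Attitude Tracking on SO(3) Without Half-Turn Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much topological entropy is forced on a feedback loop that keeps an instrument boresight out of disjoint fixed cones and keeps the attitude error from a smooth $T$-periodic reference below $180^\circ$. The feedback may be dynamic, time-varying or of sliding-mode type, but it has no resets. The answer depends only on the curve traced by the *antipode* of the reference boresight. If the antipode enters a cone from outside, no such feedback exists. If it avoids the cones, the infimum of the entropy is $(\ln\lambda)/T$, where $\lambda$ is the stretch factor of the point-pushing map of that curve. This number is positive unless the curve is homotopic to a power of a simple closed curve, and three cones suffice. When it is positive, every dissipative $T$-periodic loop of this kind has exponentially many undesired periodic motions. So does the sliding dynamics of a recent barrier-potential design, for small barrier weight and high gain. Without disturbances, the infimum is approached by sliding-mode laws that also track almost globally. If $180^\circ$ errors are allowed and the reference is an embedded curve, zero entropy is achievable.

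## I. Introduction

A spacecraft with a sensitive instrument must follow its commanded attitude without pointing the instrument at bright objects. It is also desirable that the attitude error never reach a half-turn, since this rules out the unwinding described in [2]. Barman, Kumar and Gupta [1] combine the two requirements in one admissible set, obtained by deleting from $\mathrm{SO}(3)$ both the forbidden regions and the attitudes at $180^\circ$ from the reference. When the reference varies, this set moves. The formulation in [1] allows such references, although its simulations use constant ones. We ask what the motion of the admissible set forces on a closed loop that respects it.

On the design side, pointing constraints are often enforced by logarithmic barrier potentials (see, e.g., [1], [3], [4]). Safe almost-global stabilization of a fixed target on spheres is available for second-order dynamics, with every trajectory converging to one of finitely many equilibria [5]. Tracking has been treated for the reduced attitude under one conic constraint [6], and without constraints on homogeneous spaces [7].

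The known topological limitations are of a similarly finite nature. Continuous time-invariant feedback cannot stabilize an attitude globally [2], obstacles force saddle points on a navigation function [8], and safe sets are subject to Brockett-type conditions [9], [10]. None of these results forces more than finitely many undesired steady motions.

Stronger conclusions are known in two-dimensional dynamics. Braided periodic solutions of a planar system force further ones [11], and suitably moving rods force chaos in a planar fluid [12]. The case of one moving point is governed by a theorem of Kra [13], [14]. The underlying tools are Bowen's entropy bound [15] and Nielsen theory [16]. The monodromy of a moving region has also been used to detect periodic solutions [17]. A moving target does not by itself produce this effect in attitude control, because deleting a point from a space of dimension at least three leaves the fundamental group unchanged.

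The half-turn set changes the picture. It contains *every* attitude whose boresight is opposite to the reference boresight. That opposite direction therefore acts as a stirring rod among the cones, whatever the dimension of the closed loop. To our knowledge, the resulting obstruction has not been observed before. For one boresight, disjoint fixed cones and a smooth periodic reference, the contributions are as follows.

(i) If the antipodal direction enters a cone from outside, no continuous or Filippov feedback keeps the admissible set invariant (Theorem 1). If it avoids the cones, every such feedback that does so has entropy at least $(\ln\lambda)/T$. No bound on rates, gains or controller states is assumed. If $\lambda>1$, a dissipative $T$-periodic loop also has at least a constant times $\lambda^k$ undesired $kT$-periodic solutions for large $k$ (Theorem 2). Both conclusions hold for the gradient sliding dynamics of [1], for small barrier weight and high gain (Theorem 3).

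(ii) The entropy bound is sharp. Without disturbances, it is approached by almost-globally tracking sliding-mode laws with one scalar controller state and a period that is a multiple of $T$ (Theorem 4). For an embedded reference, the obstruction disappears when half-turn errors are permitted (Theorem 5).

The counting argument in Theorem 2 adapts Bowen's [15]. The construction in Theorem 4 follows the idea of the fitted diffeomorphisms of Shub and Sullivan [18].

## II. Preliminaries and Problem Statement

### A. Notations

For $x\in\mathbb R^3$, $x^\times$ is the matrix of the cross product with $x$. The distance $d(R,R')$ on $\mathrm{SO}(3)$ is the rotation angle of $R^\top R'$, and distances on $\mathbb S^2$ are angles. The geometric intersection number of two closed curves on a surface is $i(\cdot,\cdot)$. Word length in a free group is $|\cdot|$.

Two fixed points of a map $f$ are *Nielsen equivalent* if some path $\beta$ between them is homotopic to $f\circ\beta$ with endpoints fixed. For a map of a compact polyhedron, the Nielsen number $\mathcal N(f)$ counts the classes of nonzero index. It is unchanged by homotopy and by conjugation with a homotopy equivalence [22].

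### B. Definitions and Lemmas

A *closed loop* is a differential inclusion
$$\dot x\in F(t,x),\qquad x=(R,w)\in \mathrm{SO}(3)\times\mathbb R^m, \tag{1}$$
on an open set $\Omega$ of pairs $(t,x)$, where $F$ is upper semicontinuous with nonempty compact convex values.

**Definition 1.** The loop is *safe on* a set $K$ of initial states if every maximal solution in $\Omega$ with $x(0)\in K$ is defined for all $t\ge0$. It is *safe* if this holds for all initial states.

**Definition 2.** Two solutions are *$\epsilon$-separated on $[0,t_1]$* if $d(R(t),R'(t))\ge\epsilon$ for some $t\in[0,t_1]$. Let $\operatorname{sep}(K,\epsilon,t_1)$ be the largest number of pairwise separated solutions starting in $K$. The *entropy* of the loop is
$$h=\sup_{K,\epsilon}\ \limsup_{t_1\to\infty}\frac{\ln \operatorname{sep}(K,\epsilon,t_1)}{t_1},$$
where $\epsilon>0$ and $K$ ranges over the compact sets on which the loop is safe.

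This is the usual topological entropy, with only the attitude observed.

**Lemma 1.** *Let (1) be safe on a compact set $K$, and let $t_1>0$. The set $\mathcal S$ of solutions on $[0,t_1]$ starting in $K$ is compact in the uniform topology. For every $\eta>0$ there is a continuous map $(t,x)\mapsto\Phi_t(x)$ on $[0,t_1]\times K$, with $\Phi_0(x)=x$ and $(t,\Phi_t(x))\in\Omega$, such that each curve $t\mapsto\Phi_t(x)$ is uniformly within $\eta$ of a member of $\mathcal S$.*

*Proof.* Compactness is proved in [19, §7]. Averaging values of $F$ with a fine partition of unity gives a smooth vector field whose solutions are approximate solutions of (1). By the dependence theorem of [19, §8], for a sufficiently fine partition, those starting in $K$ exist on $[0,t_1]$ and stay within $\eta$ of $\mathcal S$. Let $\Phi$ be their flow. ∎

Let $\varphi$ be a homeomorphism of a punctured sphere $\Sigma$ that is the identity near the punctures. Its *stretch factor* $\lambda$ is the largest stretch factor of its pseudo-Anosov pieces, or $1$ if it has none. Nielsen numbers of its powers are computed after deleting small open discs about the punctures. We use the following classical facts.

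**Lemma 2.** *Suppose in (i) and (ii) that, up to isotopy, $\varphi$ preserves an essential subsurface and is pseudo-Anosov there with factor $\lambda$.*

*(i) [20, Thm. 12.2] For an essential simple closed curve $c$ in the subsurface, $i(\varphi^kc,c)/\lambda^k$ tends to a positive limit.*

*(ii) [16], [21] The number $\mathcal N(\varphi^k)$ is at least the number of interior fixed points of the $k$th power of the pseudo-Anosov map. The latter is at least $\kappa\lambda^k$ for some $\kappa>0$ and all large $k$.*

*(iii) [15], [20, Exposé 10] For any $\varphi$, any automorphism $\varphi_*$ of $\pi_1(\Sigma)$ representing it, and any $\gamma\in\pi_1(\Sigma)$, one has $\limsup_k|\varphi_*^k\gamma|^{1/k}\le\lambda$.*

### C. Spacecraft Attitude Kinematics and Dynamics

With inertia $I$, control torque $\tau$ and disturbance $\tau_d$, the rigid body obeys
$$\dot R=R\omega^\times,\qquad I\dot\omega=-\omega^\times I\omega+\tau+\tau_d. \tag{2}$$
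The reference satisfies $\dot R_d=R_d\omega_d^\times$. The errors are $R_e=R_d^\top R$ and $e_\omega=\omega-R_e^\top\omega_d$.

A continuous or sliding-mode feedback, together with a continuous disturbance, yields a loop (1) in which $w$ collects $\omega$ and the controller states. Motion on a sliding manifold is the case $m=0$. Hybrid laws with resets or hysteresis are not of the form (1).

### D. Attitude Pointing Constraints and Forbidden Regions

Let $g\in\mathbb S^2$ be the boresight in the body frame, and put
$$b=Rg,\qquad b_d(t)=R_d(t)g,\qquad a(t)=-b_d(t).$$
We call $a(t)$ the *antipode*. The *pointing error* $\vartheta$ is the angle between $b$ and $b_d$.

The $n\ge1$ forbidden cones cut out closed caps $D_i=\{b:y_i\cdot b\ge\cos\theta_i\}$, with $\theta_i\in(0,\pi)$. Write $\theta_*=\min_i\theta_i$ and $P=\mathbb S^2\setminus\bigcup_iD_i$. The admissible set, denoted $\operatorname{int}(\mathcal M)$ in [1], is
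$$\mathcal A_t=\{R:\ Rg\in P,\ \operatorname{tr}(R_d(t)^\top R)>-1\}.$$
Except in Theorem 5, we take $\Omega=\{(t,R,w):R\in\mathcal A_t\}$.

**Assumption 1.** The caps are pairwise disjoint, $R_d$ is smooth and $T$-periodic, and $b_d(t)\in P$ for all $t$.

This assumption is in force throughout.

### E. Problem Statement

The problem is to decide for which references a safe closed loop of (2) exists, and to find the infimum $h_*$ of the entropy over all safe loops with $\tau_d=0$. We also ask whether the infimum increases when almost-global tracking is required.

## III. Geometry of the Moving Admissible Set

We first describe $\mathcal A_t$ through the familiar decomposition of a rotation into a swing and a twist. For $b\neq a(t)$, let $W_t(b)$ be the rotation of least angle that takes $b_d(t)$ to $b$.

**Lemma 3.** *The map $(b,\psi)\mapsto W_t(b)R_d(t)\exp(\psi g^\times)$ is a diffeomorphism from $(P\setminus\{a(t)\})\times(-\pi,\pi)$ onto $\mathcal A_t$. It depends smoothly on $t$, and*
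$$\sqrt{1+\operatorname{tr}R_e}=2\cos(\vartheta/2)\cos(\psi/2). \tag{3}$$

*Proof.* If $Rg=a(t)$, then $R_eg=-g$. Thus $R_e$ is a half-turn and $R\notin\mathcal A_t$.

Every other attitude has the stated form for a unique $\psi\in(-\pi,\pi]$. Its error is the product of a rotation through $\vartheta$ about an axis orthogonal to $g$ and a rotation through $\psi$ about $g$. The scalar part of the product quaternion is $\cos(\vartheta/2)\cos(\psi/2)$, which gives (3). Since $\vartheta<\pi$, this quantity vanishes exactly when $\psi=\pi$. ∎

The antipode is therefore a moving obstacle for the boresight, and a collision with a cone is fatal.

**Theorem 1.** *Suppose that $a(0)\in P$ and that $a(t)\notin P$ for some $t>0$. Then no closed loop (1) is safe.*

*Proof.* Let $t_1$ be the first time at which $a(t)$ lies in a cap, say $D_i$. Then $a(t)\ne y_i$ on $[0,t_1]$. Let $K$ be a closed curve of initial states whose boresights trace a small circle about $a(0)$.

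If the loop is safe, Lemmas 1 and 3 deform this circle through closed curves in $P\setminus\{a(t)\}$. In the plane $\mathbb S^2\setminus\{y_i\}$, their winding number about $a(t)$ is constant and equal to $\pm1$. At time $t_1$, however, an arc in $D_i$ joins $a(t_1)$ to the point at infinity $y_i$ without meeting the curve. The winding number is then zero, a contradiction. ∎

In particular, the invariance asserted in [1, Thm. 3] cannot hold for every reference satisfying Assumption 1. We now impose the following condition. The case of an antipode that stays inside one cap is covered in Remark 2.

**Assumption 2.** The antipode satisfies $a(t)\in P$ for all $t$.

Put $\Sigma_t=\mathbb S^2\setminus\{y_1,\dots,y_n,a(t)\}$. By Lemma 3, the boresight map
$$\mathsf b:\mathcal A_t\times\mathbb R^m\to\Sigma_t,\qquad \mathsf b(R,w)=Rg,$$
is a homotopy equivalence.

Choose a smooth $T$-periodic vector field on $\mathbb S^2$ that vanishes near the caps and equals $\dot a(t)$ near $a(t)$ in the stereographic chart from $y_1$. Its flow $\varphi_t$ maps $\Sigma_0$ onto $\Sigma_t$. The map $\varphi=\varphi_T$ is the identity near the caps and near $a(0)$. It is the *point-pushing map* of the closed curve $a$. From now on, $\lambda$ denotes its stretch factor. The next lemma collects consequences of the known theory of such maps.

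**Lemma 4.** *Under Assumption 2, the following statements hold.*

*(i) Let $n=3$. Choose generators $\gamma_1,\gamma_2$ of $\pi_1(P)$ such that $\gamma_1$, $\gamma_2$ and $(\gamma_1\gamma_2)^{-1}$ encircle the three caps. Write the class of $a$ as a word in these generators, and let $A$ be the matrix obtained by substituting*
$$\gamma_1\mapsto\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad \gamma_2\mapsto\begin{pmatrix}1&0\\-2&1\end{pmatrix}.$$
*Then $\lambda$ is the spectral radius of $A$. If $\lambda>1$, then $\lambda\ge3+2\sqrt2$ and $\mathcal N(\varphi^k)\ge|\operatorname{tr}A^k|-4$.*

*(ii) For any $n$, one has $\lambda=1$ if $a$ is freely homotopic in $P$ to a power of a simple closed curve. This is always so when $n\le2$. Otherwise $\lambda>1$, and $\varphi$ satisfies the hypothesis of Lemma 2(i) and (ii).*

*Proof.* (i) The surface $\Sigma_0$ is the quotient of a torus by $x\mapsto-x$, with the four branch points removed. Pushing along $\gamma_j$ is a Dehn twist about a curve enclosing $y_j$ and $a(0)$. These two twists lift to the squares of the twists about a basis of the torus [23, §§2.2, 4.2]. Hence $\varphi$ is induced by $\pm A$. Other conventions reverse the word or invert both matrices, and neither operation changes the trace.

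Since $A$ is congruent to the identity modulo $2$ and $\det A=1$, its trace is $2$ modulo $4$. Thus $\lambda>1$ implies $|\operatorname{tr}A|\ge6$.

In that case, the equations $A^kx=x$ and $A^kx=-x$ have $2|\operatorname{tr}A^k|$ solutions on the torus in total, with each branch point counted twice. The quotient therefore has $|\operatorname{tr}A^k|-4$ fixed points in $\Sigma_0$, and Lemma 2(ii) applies.

(ii) Pushing along a power of a simple curve is a product of commuting Dehn twists, so $\lambda=1$. Any other curve is homotopic to one that fills an essential subsurface with at least three holes, and the push is supported in that subsurface.

If the subsurface has at least four holes, Kra's theorem states that pushing along a filling curve is pseudo-Anosov [13], [14, Thm. 1.1]. If it has three, use (i). The two matrices generate the level-two congruence group modulo sign, whose nonhyperbolic elements are exactly the conjugates of powers of the three boundary loops. ∎

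## IV. Chaos in Safe Closed Loops

When $\lambda>1$, fix a curve $c$ as in Lemma 2(i). A *test curve* is a closed curve of initial states whose boresight curve is freely homotopic to $c$ in $\Sigma_0$. For example, all its states may be at rest.

A *core* is a compact polyhedron $X\subset\mathcal A_0\times\mathbb R^m$ such that $\mathsf b:X\to\Sigma_0$ is a homotopy equivalence. Every core contains a test curve.

A safe loop is *dissipative* if there is a compact set $C\subset\mathcal A_0\times\mathbb R^m$ such that, for each compact set of initial states, all solutions lie in $C$ at the times $kT$ for all large $k$. By Lemma 3, such a set $C$ lies in the interior of a core.

**Theorem 2.** *Let Assumption 2 hold with $\lambda>1$.*

*(i) Suppose that (1) is safe on a test curve $K$. There is $\kappa>0$ such that, for all large $k$, at least $\kappa\lambda^k$ solutions starting in $K$ are pairwise $\theta_*$-separated on $[0,kT]$ and have pointing error at least $\theta_*/2$ at time $kT$. In particular,*
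$$h\ge\frac{\ln\lambda}{T}.$$

*(ii) Suppose that (1) is $T$-periodic and safe on a core $X$, and that every solution starting in $X$ lies in the interior of $X$ at time $kT$. Then there are at least $\mathcal N(\varphi^k)-1$ distinct $kT$-periodic solutions whose pointing error reaches $\theta_*$. For a dissipative $T$-periodic loop, this holds for all large $k$.*

*Proof.* Since there are at least three disjoint caps, $\theta_*<\pi/2$.

(i) Represent an attitude with $\operatorname{tr}R_e>-1$ by its error quaternion $Q$ in the open hemisphere $\mathbb S^3_+$ of positive scalar part. Let $d_+$ be twice the spherical distance, so that $d=\min\{d_+,2\pi-d_+\}$. If $Q$ represents an attitude in $\mathcal A_t$, the set
$$\mathcal U(Q)=\{Q'\in\mathbb S^3_+:d_+(Q,Q')<\theta_*\}$$
is geodesically convex, and its boresights at time $t$ lie in $\Sigma_t$. Indeed, they avoid $a(t)$ because the scalar part is positive. They avoid each $y_i$ because they are within $\theta_*$ of a point of $P$.

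Parametrize $K$ by $s\in[0,1]$. Divide $[0,1]$ into $r$ subintervals, on each of which the initial quaternions have $d_+$-diameter less than $\theta_*$. The number $r$ does not depend on $k$. Take $\Phi$ from Lemma 1 with $t_1=kT$, and let $R(t,s)$ and $Q(t,s)$ be the resulting attitudes and quaternions.

Call two parameters in the same subinterval *adjacent* if
$$d(R(t,s),R(t,s'))<\theta_*\qquad\text{for all }t\in[0,kT].$$
The $d_+$-distance of their quaternions starts below $\theta_*$ and cannot enter $[\theta_*,2\pi-\theta_*]$. It therefore stays below $\theta_*$.

Sufficiently close parameters are adjacent, so the ends of each subinterval are joined by a finite chain of adjacent parameters. Choose a shortest such chain. Its nonconsecutive members are not adjacent. Sorting the members of all the chains by subinterval and by parity of position thus gives $2r$ families, each pairwise $\theta_*$-separated.

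At each time $t$, join the quaternions of consecutive members by geodesic segments. Let $\ell_t$ be the boresight curve of the resulting closed polygon. Each segment lies in a set $\mathcal U(Q)$, so $\ell_t$ lies in $\Sigma_t$, and it varies continuously with $t$.

At $t=0$, each subarc of $K$ and its chain lie in a single set $\mathcal U(Q)$. Hence $\ell_0$ is homotopic to $c$. The homotopy $\varphi_t^{-1}\ell_t$ then shows that $\ell_{kT}$ is homotopic to $\varphi^kc$ in $\Sigma_0$.

The closed disc of radius $\theta_*$ about $b_d(0)$ contains no puncture. We may therefore represent $c$ by a simple polygon $c'$ outside this disc, made of $l$ great-circle arcs, with $l$ independent of $k$. Perturb $c'$ slightly so that its great circles contain no vertex of $\ell_{kT}$.

Each edge of $\ell_{kT}$ is swept out by a rotation about a fixed axis through an angle less than $\theta_*$. It is a point or a circular arc of length less than $\theta_*$, and it meets $c'$ at most $2l$ times. Consequently at least $i(\varphi^kc,c)/(2l)$ edges meet $c'$.

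Each of these edges has an endpoint within $\theta_*/2$ of $c'$, and the pointing error at that endpoint exceeds $\theta_*/2$. A member of a chain belongs to at most two edges. One of the $2r$ families therefore contains at least
$$\frac{i(\varphi^kc,c)}{8lr}$$
members with this pointing error. By Lemma 2(i), this number is at least $\kappa\lambda^k$ for large $k$.

Finally, let $\eta\to0$ in Lemma 1 and pass to a subsequence. The selected curves converge to solutions of (1), and the nonstrict inequalities for separation and pointing error persist.

(ii) Apply Lemma 1 to $X$ with $t_1=kT$. For small $\eta$, the map $f=\Phi_{kT}$ sends $X$ into itself. The maps $\varphi^k\varphi_t^{-1}\mathsf b\,\Phi_t$ form a homotopy from $\varphi^k\mathsf b$ to $\mathsf b f$. Hence $\mathcal N(f)=\mathcal N(\varphi^k)$, and we may choose this many pairwise inequivalent fixed points of $f$.

Suppose that the boresights of the trajectories of two fixed points can be joined by a continuous family of paths $\beta_t$ in $\Sigma_t$, with $\beta_{kT}=\beta_0$. We claim that the two points are Nielsen equivalent. Choose a path $\beta$ between them in $X$ with $\mathsf b\beta\simeq\beta_0$. The closed curve formed by $\mathsf b\Phi_t\beta$ and the reverse of $\beta_t$ is contractible in $\Sigma_t$ at $t=0$, and hence at $t=kT$. Thus $\mathsf b f\beta\simeq\beta_0\simeq\mathsf b\beta$ with endpoints fixed. Since $X$ is a core, $f\beta\simeq\beta$, which proves the claim.

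Shortest arcs provide such a family in two situations. The first is that both pointing errors stay below $\theta_*$. Hence all but at most one of the chosen trajectories reach pointing error $\theta_*$.

The second is that the two boresights stay within $\delta_0$ of each other. Here $2\delta_0>0$ is the least distance between the boresights of members of $\mathcal S$ and the punctures of $\Sigma_t$, and $\eta$ is small. Hence the chosen trajectories are separated by an amount independent of $\eta$.

Letting $\eta\to0$ gives distinct solutions with $x(kT)=x(0)$ and the asserted pointing errors. They extend periodically. ∎

Theorem 2 needs safety only on a core, and this can be verified for the design of [1]. Its potential is
$$\Psi=\Big(1+\frac{L(b)}{\alpha}\Big)\Big(2-\sqrt{1+\operatorname{tr}R_e}\Big),\qquad L(b)=-\sum_{i=1}^n\ln\frac{\cos\theta_i-y_i\cdot b}{1+\cos\theta_i}\ge0,$$
and its sliding dynamics is
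$$e_\omega=-\beta_1f_p(e_r)-\beta_2\|e_r\|^{q-1}e_r. \tag{4}$$
Here $\beta_1,\beta_2>0$, $q>1$, and $f_p$ is a locally Lipschitz map with $f_p(e)\cdot e\ge0$. We take $e_r$ to be the body-frame gradient of $\Psi$, as the Lyapunov argument of [1] requires. The formula for $e_r$ printed there differs from this gradient by the placement of $R_e^\top$ in the barrier term.

**Theorem 3.** *Let Assumption 2 hold. For every sufficiently large $\alpha$ there is $C_\alpha>0$ with the following property. If $\beta_2>C_\alpha\max_t\|\omega_d(t)\|$, then (4) is safe on a core $X_0$ and maps it into its interior at every time $kT$, $k\ge1$. If also $\lambda>1$, both conclusions of Theorem 2 hold for (4), the second for every $k\ge1$. Neither the threshold on $\alpha$ nor $C_\alpha$ depends on the speed at which the reference is traversed.*

*Proof.* Put $B=1+L/\alpha$ and $u(\vartheta)=2-2\cos(\vartheta/2)$. By (3),
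$$\Psi=2B(b)\big(1-\cos(\vartheta/2)\cos(\psi/2)\big).$$
This function increases with $|\psi|$. Its critical points are the points $(b,0)$ at which $U_t=B\,u(\vartheta)$ is critical.

Let $2\rho>0$ be the least distance from the curves $\pm b_d$ to the caps, and fix $c_0$ with $u(\pi-\rho)<c_0<2$. We first show that, for large $\alpha$, all critical values of $U_t$ are less than $c_0$.

Let $\delta$ be the distance from $b$ to the caps. Then $L=\ln(1/\delta)+O(1)$ and $\|\nabla L\|=1/\delta+O(1)$. A critical point other than $b_d(t)$ satisfies
$$\frac{\|\nabla L\|}{\alpha+L}=\frac12\cot\frac\vartheta4\ge\frac12. \tag{5}$$
Hence $\delta=O(1/\alpha)$, and so $\rho\le\vartheta\le\pi-\rho$ for large $\alpha$. The middle term of (5) is then bounded, which gives
$$\frac{L}{\alpha+L}=O\Big(\frac{L}{\|\nabla L\|}\Big)=O\Big(\delta\ln\frac1\delta\Big).$$
Thus $B\to1$ at the critical points as $\alpha\to\infty$, uniformly in $t$. The critical values are at most $u(\pi-\rho)+o(1)<c_0$.

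Within distance $\rho$ of $a(0)$, the gradient $\nabla L$ is bounded. For large $\alpha$, the flow of $-\nabla U_0$ therefore decreases $\vartheta$ there. Moreover, $U_0\to\infty$ at the caps. Each forward trajectory of this flow thus stays in a compact subset of $P\setminus\{a(0)\}$. If it starts above the level $c_0$, it crosses that level transversally. Hence $\{U_0\le c_0\}$ is a deformation retract of $P\setminus\{a(0)\}$.

Let $X_t=\{R\in\mathcal A_t:\Psi(t,R)\le c_0\}$. Since $c_0<2$ is a regular value, $X_t$ is a compact manifold with boundary. Shrinking $\psi$ to zero retracts $X_0$ onto $\{U_0\le c_0\}$, so $X_0$ is a core.

On the level set $\Psi=c_0$, compactness gives $\|e_r\|\ge e_0>0$ and $2\|\nabla B\|\le C$, uniformly in $t$. At fixed $R_e$, the boresight moves with speed at most $\|\omega_d\|$. Along (4), on this level set,
$$\dot\Psi\le e_r\cdot e_\omega+C\|\omega_d\|\le-\beta_2e_0^{q+1}+C\|\omega_d\|.$$
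With $C_\alpha=C/e_0^{q+1}$, the right-hand side is negative. Solutions starting in $X_0$ therefore lie in the interior of $X_t$ for all $t>0$. ∎

**Remark 1.** These periodic sliding motions are incompatible with the convergence of all sliding motions asserted in [1, Thm. 2]. A difficulty is already present for a constant reference: $X_0$ is not contractible, so $\Psi$ has critical points besides its minimum. The argument for uniqueness in [1, Thm. 1(ii)] assumes a fixed clearance from the cones, whereas (5) places those points at clearance $O(1/\alpha)$.

## V. Design of a Sliding Mode Controller with Nearly Least Entropy

We now show that the bound of Theorem 2 is sharp and compatible with almost-global tracking.

**Theorem 4.** *Let Assumption 2 hold and let $\tau_d=0$. For every $\eta>0$ there are an integer $N$ and an $NT$-periodic sliding-mode law for (2), with one scalar controller state $\zeta$, such that:*

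*(i) the closed loop is safe;*

*(ii) the solution $(R,\omega,\zeta)=(R_d,\omega_d,0)$ is asymptotically stable and attracts almost every initial state;*

*(iii) $h\le(\ln\lambda)/T+\eta$.*

*Consequently, whether or not almost-global tracking is required,*
$$h_*=\frac{\ln\lambda}{T}.$$

*Proof.* We construct a kinematic law in three steps and realize it by a torque in the fourth.

*Step 1: a model flow.* By Lemma 3, the four-manifold $M=\mathcal A_0\times\mathbb R$ is $(P\setminus\{a(0)\})\times\mathbb R^2$, with $z=(\tan(\psi/2),\zeta)$ on the second factor. Put $x_*=(R_d(0),0)$.

The first factor is an open disc with $n$ holes. It carries a proper Morse function $V_0\ge0$ whose only critical points are a minimum at $b_d(0)$ and $n$ saddles on one level. Choose a complete descending gradient-like field that is standard in Morse charts and satisfies $\dot V_0=-1$ outside a compact set. Adding $\dot z=-z$ gives a flow $\xi_s$ on $M$ with the following properties.

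- The proper function $V=V_0+\|z\|^2$ is nonincreasing, and $\dot V\le-1$ on $\{V\ge V_1\}$ for some $V_1$.
- The stable manifolds of the saddles form a closed hypersurface $\mathcal W$. Its complement is the basin of $x_*$, and $\xi_s$ is multiplication by $e^{-s}$ in a chart about $x_*$.
- The unstable manifolds, together with $x_*$, form a bouquet $G$ of $n$ circles that attracts compact sets uniformly. Each circle crosses $\mathcal W$ once, and the circles form a basis $\sigma_1,\dots,\sigma_n$ of $\pi_1(M,x_*)$.
- The saddles have disjoint invariant neighborhoods with coordinates $(u,v)\in\mathbb R\times\mathbb R^3$ in which $\xi_s(u,v)=(e^su,e^{-s}v)$. These are Morse charts extended along the flow.

*Step 2: an efficient period map.* In the coordinates of Lemma 3, the maps $(b,\psi,\zeta)\mapsto(\varphi_t b,\psi,\zeta)$ carry $M$ onto $\mathcal A_t\times\mathbb R$. They are generated by a smooth $T$-periodic vector field. Modify this field near the curve $(R_d(t),0)$ so that the curve becomes a solution. Let $\Lambda_t$ be the resulting flow, and put $\Lambda=\Lambda_T$.

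The diffeomorphism $\Lambda$ fixes $x_*$ and induces an automorphism $\Lambda_*$ representing $\varphi$. Since $\varphi$ is the identity near the caps and near $a(0)$, the function $V\circ\Lambda-V$ is bounded. By Lemma 2(iii), we may fix $N$ such that
$$m_N:=\sum_{j=1}^n|\Lambda_*^N\sigma_j|\le\lambda^Ne^{\eta NT}. \tag{6}$$

Outside a small ball about $x_*$, the bouquet $\Lambda^N(G)$ consists of $n$ arcs. Following the reduced words in (6) gives homotopic arcs, with the same ends, that cross $\mathcal W$ transversally $m_N$ times in total. In dimension four, general position makes these arcs disjoint and embedded, and turns the homotopy into an isotopy.

By isotopy extension [24, Ch. 8], there is thus a compactly supported isotopy $H_\sigma$, $0\le\sigma\le1$, starting at the identity and fixed near $x_*$, with the following property. For $\Gamma=\Lambda^N H_1$, the bouquet $\Gamma(G)$ meets $\mathcal W$ transversally in exactly $m_N$ points.

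Let $\chi:[0,NT]\to[0,1]$ be smooth, equal to $0$ near $0$ and to $1$ near $NT$. For a large constant $s$, define
$$\Xi_t=\Lambda_t\circ H_{\chi(t)}\circ\xi_{s\chi(t)}:\ M\to\mathcal A_t\times\mathbb R.$$
Near both ends of the interval, the generator of $\Xi_t$ agrees with that of $\Lambda_t$. It therefore extends to a smooth $NT$-periodic kinematic law
$$\omega=\bar\omega(t,R,\zeta),\qquad\dot\zeta=\bar\zeta(t,R,\zeta). \tag{7}$$
This law has $(R_d,0)$ as a solution. Its period map $\Gamma\xi_s$ is conjugate to $\Pi=\xi_s\Gamma$.

*Step 3: dynamics of $\Pi$.* The function $V\circ\Gamma-V$ is bounded. For large $s$, it follows that $V\circ\Pi\le\max\{V-1,V_1\}$. Thus the compact set $Y=\{V\le V_1\}$ is forward invariant and absorbs every compact set.

Surround the $m_N$ points of $G\cap\Gamma^{-1}(\mathcal W)$ by small disjoint closed boxes in the saddle charts, each mapped by $\Gamma$ into a single saddle chart. By transversality, we may assume that on these boxes the $u$-derivative of the $u$-component of $\Gamma$ has modulus at least some $c_1>0$. Let $c_2$ bound the derivative of $\Gamma$ there. The part of $G$ outside the interiors of the boxes has a compact neighborhood $E$ such that $\Gamma(E)$ misses $\mathcal W$.

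For large $s$, the map $\Pi$ contracts a small ball about $x_*$ into itself and sends $E$ into that ball. It also sends $Y$ into the union of $E$ and the boxes. Hence every orbit either converges to $x_*$ or eventually stays in the boxes.

For two points of one box, the coordinate differences before and after applying $\Pi$ satisfy
$$|\Delta u'|\ge e^s\big(c_1|\Delta u|-c_2\|\Delta v\|\big),\qquad\|\Delta v'\|\le e^{-s}c_2\big(|\Delta u|+\|\Delta v\|\big).$$
For large $s$, the cone $2c_2\|\Delta v\|\le c_1|\Delta u|$ is therefore preserved. There is $\nu=O(e^{-s})$ such that $|\Delta u|\le\nu|\Delta u'|$ inside the cone and $\|\Delta v'\|\le\nu\|\Delta v\|$ outside it. Fix $s$ so that $m_N\nu<1$.

Consider two orbits that visit the same boxes at times $0,\dots,k$. At time $j$, their difference either lies in the cone and remains there, or has lain outside it from the start. It is therefore $O(\nu^{\min(j,k-j)})$. If $\Delta v=0$ initially, the initial difference is $O(\nu^k)$.

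By the second estimate, the points of a segment $v=\text{const}$ that stay in the boxes for $k$ steps have total length $O((m_N\nu)^k)$. By Fubini's theorem, the points that stay forever form a null set. So do their preimages, and almost every orbit converges to $x_*$.

By the first estimate, an orbit that lies in the boxes at all positive and negative times is determined by its sequence of boxes. On the compact set of such orbits, $\Pi$ is conjugate to a subshift on $m_N$ symbols. This set and $x_*$ carry every invariant probability measure on $Y$. The variational principle gives
$$h_{\rm top}(\Pi|_Y)\le\ln m_N. \tag{8}$$

*Step 4: the torque.* For $0\le t\le NT$, put $\bar V(t,\cdot)=V\circ\Xi_t^{-1}$. This function is proper and is constant along (7). Choose a smooth $NT$-periodic function $\mu(t,R,\zeta)\ge1+\|\nabla_R\bar V\|$, and define the sliding variable $S=\mu(\omega-\bar\omega)$. Keep the equation for $\zeta$ in (7), and apply
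$$\tau=\omega^\times I\omega+I\Big(\dot{\bar\omega}-\frac{\dot\mu}{\mu}(\omega-\bar\omega)-\frac{1+\|S\|^2}{\mu}\,\frac{S}{\|S\|}\Big). \tag{9}$$
The total derivatives in (9) are functions of $(t,R,\omega,\zeta)$. This torque gives
$$\dot S=-(1+\|S\|^2)\frac{S}{\|S\|}$$
in the Filippov sense. Hence $\|S\|$ is nonincreasing and vanishes from time $\arctan\|S(0)\|<\pi/2$ onward.

On each period, $|\dot{\bar V}|\le\|S(0)\|$. No solution can therefore leave the admissible set or escape in finite time, which proves (i).

For fixed $S(0)$, the signal $S(t)$ is fixed, and the flow of $(R,\zeta)$ is a diffeomorphism onto its image. Preimages of null sets under it are null. Step 3 and Fubini's theorem now give almost-global attraction. Stability follows from the contraction at $x_*$ and the bound on $S$, which proves (ii).

Solutions starting in a compact set lie, after a bounded number of periods, on $S=0$ with $(R,\zeta)\in\xi_{-s}(Y)$ at the start of each period. Their initial segments form a compact family and contribute only a constant factor to $\operatorname{sep}$. By (8), $h\le(\ln m_N)/(NT)$, and (6) gives (iii).

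The formula for $h_*$ follows from Theorem 2(i) when $\lambda>1$, and from $h\ge0$ when $\lambda=1$. ∎

**Remark 2.** If $a(t)$ stays in one cap for all $t$, then $\mathcal A_t\cong P\times(-\pi,\pi)$. The same proof applies with $\varphi_t$ the identity and $n-1$ saddles, and it gives $h_*=0$. Up to the choice of the initial time, this case and those of Theorems 1 and 4 exhaust all references satisfying Assumption 1.

The last result shows that the cones alone do not force chaos.

**Theorem 5.** *Let $\tau_d=0$, and suppose that $R_d:\mathbb R/T\mathbb Z\to\mathrm{SO}(3)$ is an embedding. Replace $\mathcal A_t$ by $\mathcal F=\{R:Rg\in P\}$. Then there is a safe $T$-periodic sliding-mode law, without controller states, that achieves almost-global asymptotic tracking and has $h=0$.*

*Proof.* Choose a tubular neighborhood of the reference in $\mathcal F$, with coordinates $(\sigma,z)$, where $\sigma\in\mathbb R/T\mathbb Z$, $z\in\mathbb R^2$, $\|z\|\le1$, and $R_d(t)=(t,0)$. Its complement is connected. By [25, Thm. 8.1], the function $\|z\|^2$ extends to a proper function $V$ on $\mathcal F$ that, outside the tube, exceeds $1$ and has finitely many critical points, all nondegenerate and none a minimum.

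Take a descending gradient-like field equal to $\dot z=-z$, $\dot\sigma=0$ in the tube. Add the term
$$\dot\sigma=\chi(z)\Big(1-\sin\frac{2\pi(\sigma-t)}{T}\Big),$$
where $\chi$ is a cutoff supported in the tube and equal to $1$ near $z=0$.

The function $V$ is still nonincreasing. Every solution tends to a critical point outside the tube, to the solution $(t+T/2,0)$, or to the asymptotically stable reference. The first two possibilities occur on a null set. All orbits of the period map converge to one of finitely many fixed points, so its entropy on each sublevel set of $V$ is zero.

Step 4 of the preceding proof, with $\bar V=V$ and the inequality $\dot V\le\|S\|$, realizes this law by a torque. ∎

## VI. Results and Discussions

Two exactly computable examples illustrate the results.

**Example 1.** Take three cones of half-angle $15^\circ$ about
$$y_1=\frac{(1,0,2)}{\sqrt5},\qquad y_2=\frac{(-1,0,2)}{\sqrt5},\qquad y_3=(0,1,0).$$
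With $\sigma=2\pi t/T$, let the reference boresight perform the figure-eight scan $b_d=-a$, where $a$ is the unit vector along $(\cos\sigma,\sin2\sigma,1)$. Writing $x=\cos\sigma$, we have
$$(a\cdot y_1)^2=\frac{(x+2)^2}{5(1+5x^2-4x^4)}\le\frac9{10}<\cos^215^\circ.$$
The middle inequality is equivalent to $(1-x)(1-7x+36x^2+36x^3)\ge0$, which holds on $[-1,1]$. The same bound holds for $y_2$ by symmetry, and $(a\cdot y_3)^2\le1/2$. Both assumptions are therefore satisfied.

The two lobes of $a$ encircle $y_1$ and $y_2$ in opposite senses. Its class is $\gamma_1\gamma_2^{-1}$ up to inversion, and Lemma 4 gives
$$A=\begin{pmatrix}5&2\\2&1\end{pmatrix},\qquad h_*=\frac{\ln(3+2\sqrt2)}{T}.$$
This is about $2.54$ bits per scan, however slow the scan is. It is the smallest positive value possible with three cones. Under the conditions of Theorem 3, the sliding dynamics (4) has at least $1$, $29$, $193$ and $1149$ undesired $kT$-periodic solutions for $k=1,2,3,4$, respectively.

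Choose the reference attitude as a smooth function of $b_d$ on the lower hemisphere, followed by a roll through $\sigma$ about the boresight. The two passages through the crossing of the figure eight then differ in roll by $\pi$, so $R_d$ is embedded. By Theorem 5, permitting half-turn errors reduces the least entropy to zero.

**Example 2.** Keep the same reference and change the cones. If the third cone is removed, then $n=2$ and $h_*=0$. The chaos in Example 1 thus depends on a cone that neither the reference boresight nor its antipode approaches to within less than $30^\circ$.

If instead the first cone is widened to $20^\circ$, the antipode lies outside all the cones at $t=T/4$ and inside the first at $t=T$. By Theorem 1, no closed loop (1) started at $t=T/4$ is safe. Yet the reference boresight always stays more than $90^\circ$ from the axis of that cone.

## VII. Conclusions

For one boresight, disjoint fixed cones and a smooth periodic reference, the antipode of the reference boresight decides whether continuous or sliding-mode feedback can avoid both the cones and half-turn errors. When the antipode avoids the cones, the infimum of the closed-loop entropy is exactly $(\ln\lambda)/T$. The forced chaotic motions need not attract a set of positive measure, as Theorem 4 shows, but no choice of gains or controller dimension removes them. We have not determined whether the infimum is attained, or whether it can be approached by $T$-periodic laws without controller states.
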